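\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NN}{\mathbf{N}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\IFP}{\mathrm{IFP}}
\newcommand{\CFP}{\mathrm{CFP}}
\newcommand{\BT}{\mathbf{BT}}
\newcommand{\Acc}{\mathbf{Acc}}
\newcommand{\Path}{\mathbf{Path}}
\newcommand{\Inv}{\mathbf{Inv}}
\newcommand{\appr}{\mathbf{approx}}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\Con}{{\downdownarrows}_n}
\newcommand{\Cons}{{\downdownarrows}^{*}_n}
\newcommand{\eqdef}{\stackrel{\mathrm{Def}}{=}}
\newcommand{\eqmu}{\stackrel{\mu}{=}}
\newcommand{\eqnu}{\stackrel{\nu}{=}}
\newcommand{\T}{^{\mathsf{T}}}

\title{Matrix inversion over constructive fields,\\ one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Seisenberger, Spreen and Tsuiki proved, in a logic with concurrency
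and a form of Brouwer's Thesis, that non-singular matrices over a
constructive field of real numbers are invertible. We give a short proof by
induction on the number of columns, whose step is one block multiplication
in the manner of Greville's recursion. It needs Brouwer's Thesis only to
divide by a nonzero scalar, and it needs no pivoting, determinants or
concurrency. In the concurrent logic the same step also yields a program
with concurrent pivot search.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In constructive mathematics~\cite{BB}, a proof that a matrix has an inverse
contains a program for computing it. Over the real numbers such a proof must
do without a test for zero. This makes a standard step of linear algebra
delicate, namely the choice of a nonzero pivot. The difficulty has been
studied in computable analysis~\cite{ZB}, in the verification of exact real
programs, where pivot search is a multivalued operation~\cite{Park}, and in
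Bishop-style mathematics, where Gauss--Jordan elimination has recently been
developed for matrices of known rank~\cite{DV}.

Berger, Seisenberger, Spreen and Tsuiki~\cite{BSST} treat the choice of a
pivot as a race between concurrent searches. Their main theorem says that a
non-singular matrix over a constructive field of reals has a left inverse
over that field. They prove it in $\CFP$~\cite{CFP}, a concurrent extension
of Intuitionistic Fixed Point Logic, $\IFP$~\cite{IFP}, assuming a form of
Brouwer's Thesis, $\BT$. The proof transforms the matrix by three kinds of
elementary matrices, keeping track of its non-singularity and of the columns
already cleared. Since one race depends on the previous ones, it also needs
an iterated concurrency operator and a bind rule for it.

Here we prove the theorem in $\IFP$ with $\BT$, for rectangular matrices as
well as square ones. Allowing rectangular matrices is what shortens the
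argument: the theorem becomes its own induction hypothesis, and the given
matrix is never transformed. To extend a left inverse by one column it is
enough to have, for a certain vector $w\neq0$, a row $u$ with $uw=1$. The row
$w\T/(w\T w)$ will do, so no pivot has to be chosen. If one does want
concurrent pivoting, one lets a race choose $u$ and changes nothing else in
the algebra.

The ingredients have a history. The block formula we use is a variant of
Greville's recursion for the Moore--Penrose inverse~\cite{Greville}, which
Udwadia and Kalaba reproved and extended to other generalized
inverses~\cite{UK97,UK99}. We claim no novelty for it as a matrix identity.
A sum of squares appears in a remark of~\cite{BSST}, as a sequential way of
selecting one of two pivots. Our contribution is the short proof obtained by
combining these ideas and discarding all that the theorem does not require.
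The familiar pivot-free methods carry more. Cramer's rule needs determinants,
the adjugate identity, and the fact that independent columns have nonzero
determinant. The Gram--Schmidt process needs an orthogonality invariant and a
triangular change of basis. Greville's recursion maintains the Penrose
equations. We maintain the single equation $BA=E$, and use of linear algebra
only the rules for multiplying matrices.

Sections~\ref{sec-ifp} and~\ref{sec-reals} fix the logic and prove the one
fact about real numbers that is needed. Section~\ref{sec-inv} proves the
theorem. Section~\ref{sec-conc}, on which that proof does not depend,
recovers the concurrent statement and program.

\section{Intuitionistic fixed point logic}
\label{sec-ifp}

$\IFP$~\cite{IFP} is many-sorted intuitionistic first-order logic with
equality and with least ($\eqmu$) and greatest ($\eqnu$) fixed points of
strictly positive operators. Its Soundness Theorem states that a proof of a
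formula yields a program realizing that formula. Quantifiers range over
abstract objects and carry no data. Computational content comes from
disjunctions, such as the one in
\[ \NN(x)\ \eqmu\ x=0\ \lor\ \exists y\,(x=y+1\land\NN(y)). \]
Classically true formulas without disjunctions and free predicate variables,
called \emph{non-computational}, may serve as axioms.

For a non-computational relation $\prec$ define
\[ \Path(t)\ \eqnu\ \exists s\prec t\ \Path(s),\qquad
   \Acc(t)\ \eqmu\ \forall s\prec t\ \Acc(s). \]
Brouwer's Thesis, in the form of~\cite{IFP,BSST}, is the axiom
\[ \BT\qquad \forall t\,(\neg\Path(t)\to\Acc(t)). \]
Thus, if there are no infinite descending paths, $\BT$ permits wellfounded
induction along $\prec$. As in~\cite{BSST}, results that use it are labelled.

\section{Real numbers}
\label{sec-reals}

We adopt the setting of~\cite{BSST}. The reals form an abstract sort
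satisfying the non-computational axioms of a real closed field and the
\emph{Archimedean axiom} $\forall t\,\neg\Path(t)$, where from now on
\[ s\prec t\ \eqdef\ 0\le s\ \land\ s=t-1. \]
The rationals, $\QQ$, are the numbers $(i-j)/(k+1)$ with $i,j,k\in\NN$; their
order is decidable. We write $x\neq0$ for $\neg(x=0)$, and define
\emph{apartness} from zero by
\[ x\apart0\ \eqdef\ \exists k\in\NN\ |x|\ge2^{-k}. \]
A \emph{ring} is a predicate on the reals that holds of $0$ and $1$ and is
closed under $+$, $-$ and $\cdot$. A \emph{constructive field} is a ring $F$
such that, for all $x\in F$,
\[ x\apart0\to x^{-1}\in F \qquad\text{and}\qquad
   \forall k\in\NN\ \exists q\in\QQ\ |x-q|\le2^{-k}. \]
If $f$ realizes $F(x)$, then $\appr(f,k)$ denotes the rational supplied by the
second condition. Throughout, $F$ is a constructive field.

The next fact is known~\cite{BSST}. We prove it directly from the axioms.

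\begin{lemma}[$\BT$]
\label{lem-div}
If $x\in F$ and $x\neq0$, then $x\apart0$, and hence $x^{-1}\in F$.

The extracted search for the exponent is $\psi(f,0)$, where
\[ \psi(f,k)=\mathbf{if}\ |\appr(f,k)|\ge2\cdot2^{-k}\
   \mathbf{then}\ k\ \mathbf{else}\ \psi(f,k+1). \]
\end{lemma}

\begin{proof}
Let $c=3/|x|$, an abstract real that need not be computed. We show
\[ c-t\in\NN\ \to\ x\apart0 \]
for all $t$ by induction along $\prec$, which $\BT$ and the Archimedean axiom
allow. The lemma is the case $t=c$.

Suppose $k=c-t\in\NN$, and take $q\in\QQ$ with $|x-q|\le2^{-k}$. If
$|q|\ge2\cdot2^{-k}$, then $|x|\ge2^{-k}$ and we are done. Otherwise
$|x|\le3\cdot2^{-k}$, so $c\ge2^k\ge k+1$, that is, $t\ge1$. Then
$t-1\prec t$ and $c-(t-1)=k+1\in\NN$, so the induction hypothesis applies.
\end{proof}

\section{Matrix inversion}
\label{sec-inv}

Let $F^{n\times m}$ consist of the matrices with $n$ rows, $m$ columns and
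entries in $F$, and let $F^n=F^{n\times1}$. Dimensions may be $0$, and $E$
denotes a unit matrix of the appropriate size. The columns of $A$ are
\emph{independent} if $Av=0$ implies $v=0$. A square matrix with independent
columns is \emph{non-singular}. For $A\in F^{n\times m}$ put
\[ \Inv(A)\ \eqdef\ \exists B\in F^{m\times n}\ BA=E. \]
For square $A$, this is what \emph{invertible} means in~\cite{BSST}.

As there, matrices are formalized by an extra sort with an entry function and
axioms for the product and for the existence of explicitly defined matrices.
The laws of matrix arithmetic, and closure of matrices over $F$ under the
ring operations, follow by induction on the length of sums.

\begin{lemma}
\label{lem-step}
Let $A'=(A\ \ a)\in F^{n\times(m+1)}$ have independent columns, the last
being $a$, and let $B\in F^{m\times n}$ satisfy $BA=E$. Then the vector
$w=a-ABa\in F^n$ is nonzero, and if $uw=1$ for some $u\in F^{1\times n}$,
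then $\Inv(A')$.
\end{lemma}

\begin{proof}
We have $w=A'\binom{-Ba}{1}$, so $w\neq0$ by independence. Put $r=u-uAB$.
Then $rA=uA-uA=0$ and $ra=uw=1$. Hence
\begin{equation}
\label{eq-block}
\begin{pmatrix}B-Bar\\ r\end{pmatrix}\begin{pmatrix}A&a\end{pmatrix}
=\begin{pmatrix}BA&Ba-Ba\\ 0&1\end{pmatrix}=E,
\end{equation}
and the left factor has its entries in $F$.
\end{proof}

\begin{theorem}[$\BT$]
\label{thm-main}
Let $F$ be a constructive field. Every $A\in F^{n\times m}$ with independent
columns has a left inverse in $F^{m\times n}$. In particular, every
non-singular matrix over $F$ is invertible.
\end{theorem}

\begin{proof}
Induction on $m$. For $m=0$ take the empty matrix. If $(A\ \ a)$ has
independent columns, then so has $A$ (append a zero to $v$), and the
induction hypothesis gives a left inverse $B$ of $A$. Let $w\neq0$ be the
vector of Lemma~\ref{lem-step}. The number
$s=w\T w=w_1^2+\dots+w_n^2$ lies in $F$, and $s\neq0$ because $s=0$ would
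force $w=0$. By Lemma~\ref{lem-div}, $s^{-1}\in F$. So
Lemma~\ref{lem-step} applies with $u=s^{-1}w\T$.
\end{proof}

The extracted program starts with the empty matrix and, for each new column
$a$, replaces the left inverse $B$ of the preceding columns $A$ as follows:
\[ c=Ba,\quad w=a-Ac,\quad u=\frac{w\T}{w\T w},\quad r=u-(uA)B,\quad
   B_{\mathrm{new}}=\begin{pmatrix}B-cr\\ r\end{pmatrix}. \]
If intermediate results are shared, an $n\times n$ matrix takes $O(n^3)$ ring
operations and $n$ scalar inversions.

\medskip\noindent
\emph{Remarks.}
(1) If $B$ is the Moore--Penrose inverse of $A$, then $w\T A=0$, so $r=u$ and
the update is Greville's. The term $uAB$ makes $rA=0$ true for every $B$ with
$BA=E$ and every $u$. This is why we need no orthogonality, and why $u$ may
be chosen differently in Section~\ref{sec-conc}.

(2) Lemma~\ref{lem-div} is the only use of $\BT$, and its conclusion cannot
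be avoided, since it follows from the $1\times1$ case of the theorem. Indeed,
if $bx=1$ with $b\in F$, then a rational approximation of $b$ gives $k\in\NN$
with $|b|\le2^k$, whence $|x|\ge2^{-k}$. So, without $\BT$,
Theorem~\ref{thm-main} and Lemma~\ref{lem-div} are equivalent for each $F$.

\section{Concurrency}
\label{sec-conc}

The formula derived in~\cite{BSST} asserts $\Inv(A)$ under a concurrency
operator. We first obtain it from Theorem~\ref{thm-main}, and then derive it
in a way that keeps the race for the pivot. Fix $n\ge1$.

\subsection{Proof rules}

$\CFP$, in the version of~\cite{BSST}, adds formulas $G|_C$ and $\Con(G)$ to
$\IFP$. For non-computational $C$, a realizer of $G|_C$ is defined if $C$
holds, and realizes $G$ whenever it is defined. A realizer of $\Con(G)$
consists of at most $n$ threads, of which at least one is defined and all
defined ones realize $G$. In both cases $G$ must be \emph{strict}. We only
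use disjunctions and apartness statements, which are strict by the
definition in~\cite{CFP}. We need the following primitive rules:
\[
\frac{G}{G|_C}\ (\mathrm{R1})\qquad
\frac{G|_C\quad G\to(H|_C)}{H|_C}\ (\mathrm{R2})
\]
\[
\frac{\forall x\in F\,\bigl(P(x)\lor(|x|\le3\land(P(2x)\to P(x)))\bigr)}
     {\forall x\in F\ (P(x)|_{x\neq0})}\ (\mathrm{R3})
\]
\[
\frac{\neg\neg\bigvee_{k=1}^nC_k\quad\bigwedge_{k=1}^n(G|_{C_k})}{\Con(G)}
\ (\mathrm{C1})\qquad
\frac{G}{\Con(G)}\ (\mathrm{C2})\qquad
\frac{G\to H\quad\Con(G)}{\Con(H)}\ (\mathrm{C3})
\]
Successive races are expressed by $\Cons(G)\eqmu\Con(G\lor\Cons(G))$. Of this
definition we use only the closure property
\begin{equation}
\label{eq-close}
\Con(G\lor\Cons(G))\to\Cons(G).
\end{equation}
With (C2) it gives
\begin{equation}
\label{eq-return}
G\to\Cons(G).
\end{equation}
Therefore Theorem~\ref{thm-main} implies $\Cons(\Inv(A))$ for every
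non-singular $A\in F^{n\times n}$, which is the formal statement of the main
theorem of~\cite{BSST}.

\subsection{Concurrent pivoting}

The program just obtained runs a single thread. To introduce races we need
the pivot lemma of~\cite{BSST}, whose derivation we include.

\begin{lemma}[$\CFP$]
\label{lem-pivot}
If $w\in F^n$ and $w\neq0$, then $\Con(\bigvee_{k=1}^n w_k\apart0)$.
\end{lemma}

\begin{proof}
For $x\in F$ take $q\in\QQ$ with $|x-q|\le1$. If $|q|\ge2$, then $x\apart0$;
otherwise $|x|\le3$. Also $2x\apart0\to x\apart0$. So (R3) gives
\begin{equation}
\label{eq-rest}
\forall x\in F\ \bigl((x\apart0)|_{x\neq0}\bigr).
\end{equation}
Let $D$ be the disjunction in the lemma. By (R1) and (R2), $D|_{w_k\neq0}$
for each $k$. Since $\neg\neg(x=0)\to x=0$ is a true non-computational
formula, $w\neq0$ implies $\neg\neg\bigvee_k w_k\neq0$. Now apply (C1).
\end{proof}

\noindent\emph{Remark.}
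The realizability of (R3) in general is not needed for our program, because
$\psi$ realizes~(\ref{eq-rest}) directly. The value $\psi(f,0)$ is either
undefined or a number $k$ that has passed the test, so that $|x|\ge2^{-k}$.
It is defined when $x\neq0$, by Lemma~\ref{lem-div}.

\begin{theorem}[$\CFP$]
\label{thm-conc}
Let $F$ be a constructive field. If $A\in F^{n\times m}$ has independent
columns, then $\Cons(\Inv(A))$, by a derivation whose program selects one
pivot per column in a race of $n$ threads.
\end{theorem}

\begin{proof}
Let $A_i$ consist of the first $i$ columns of $A$, and put $G=\Inv(A)$. Since
$\Inv(A_0)$ is trivial, it suffices to prove $\Inv(A_i)\to\Cons(G)$ for
$i=m,m-1,\dots,0$. The case $i=m$ is~(\ref{eq-return}).

For $i<m$ assume $\Inv(A_i)$, and let $w\neq0$ be the vector that
Lemma~\ref{lem-step} provides for $A_{i+1}$. If $w_k\apart0$, the row $u$
with $w_k^{-1}$ at position $k$ and zeros elsewhere has entries in $F$ and
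satisfies $uw=1$. This gives $\Inv(A_{i+1})$, and so $\Cons(G)$ by the
induction hypothesis. Hence $\bigvee_k w_k\apart0$ implies $G\lor\Cons(G)$.
By Lemma~\ref{lem-pivot} and (C3) we get $\Con(G\lor\Cons(G))$,
and~(\ref{eq-close}) concludes the step. The one application of (C1) in this
step is the race for column $i+1$.
\end{proof}

\noindent\emph{Remark.}
These races are run on the same numbers as in Gaussian elimination. Let $K$
be the set of the pivot rows chosen for $A_i$. By the formula for $r$ and
by~(\ref{eq-block}), the columns of $B$ outside $K$ vanish. As $|K|\le i$ and
$BA_i=E$, the other columns form the inverse of the submatrix $M$ of $A_i$
with rows in $K$. So $w=a-A_iM^{-1}a_K$, where $a_K$ lists the entries of $a$
in these rows. This vector is zero on $K$. Outside $K$ it is the next column
of the Schur complement, in which elimination would look for its next pivot.

\section{Conclusion}
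\label{sec-concl}

Invertibility over a constructive field rests on two separate facts. One is
a search showing that nonzero scalars can be inverted, and it is there that
$\BT$ enters. The other is the block identity~(\ref{eq-block}), which
involves ring operations only. Pivoting and concurrency are needed for
neither. They offer one way of solving $uw=1$, and a sum of squares offers
another.

The concurrent way keeps the advantage pointed out in~\cite{BSST}: a race can
end as soon as one entry of $w$ is seen to be apart from zero, while
approximating $w\T w$ involves all entries. We have not implemented the two
programs, and make no claim about their running times beyond the count of
field operations.

\begin{thebibliography}{99}

\bibitem{BSST}
U.~Berger, M.~Seisenberger, D.~Spreen and H.~Tsuiki,
Concurrent Gaussian elimination, arXiv:2305.10125 (2023).

\bibitem{IFP}
U.~Berger and H.~Tsuiki, Intuitionistic fixed point logic,
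\emph{Ann.\ Pure Appl.\ Logic} \textbf{172}(3), 102903 (2021).

\bibitem{CFP}
U.~Berger and H.~Tsuiki, Extracting total Amb programs from proofs,
in \emph{Proc.\ ESOP 2022}; arXiv:2104.14669.

\bibitem{BB}
E.~Bishop and D.~Bridges, \emph{Constructive Analysis}, Springer (1985).

\bibitem{DV}
B.~Driessen and C.~J.~F.~van de Ven,
Linear systems and eigenvectors in constructive mathematics,
arXiv:2606.24620 (2026).

\bibitem{Greville}
T.~N.~E.~Greville, Some applications of the pseudoinverse of a matrix,
\emph{SIAM Review} \textbf{2}, 15--22 (1960).

\bibitem{Park}
S.~Park et al., Semantics, specification logic, and Hoare logic of exact real
computation, arXiv:1608.05787.

\bibitem{UK97}
F.~E.~Udwadia and R.~E.~Kalaba, An alternative proof of the Greville formula,
\emph{J.~Optim.\ Theory Appl.} \textbf{94}(1), 23--28 (1997).

\bibitem{UK99}
F.~E.~Udwadia and R.~E.~Kalaba, General forms for the recursive determination
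of generalized inverses: unified approach,
\emph{J.~Optim.\ Theory Appl.} \textbf{101}(3), 509--521 (1999).

\bibitem{ZB}
M.~Ziegler and V.~Brattka, Computability in linear algebra,
\emph{Theoret.\ Comput.\ Sci.} \textbf{326}, 187--211 (2004).

\end{thebibliography}
\end{document}
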